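# The Spectral Gap Bounds the Span of Parallel-in-Time Filtering Exactly up to Two Latent Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel-in-time filtering of hidden Brownian dynamics is fast when the filter forgets quickly. We ask whether the relaxation time τ of the landscape, counted in observation intervals, guarantees this for data generated by the model. In one and two latent dimensions it does. For τ ≥ 1 and every landscape on a box, emission function and noise density, N observations are filtered to fixed accuracy with span e^{O(τ)} log N plus one block, with high probability. Examples show that the logarithm is necessary, and in two dimensions so is the exponential. From three dimensions on, the guarantee fails completely. For every τ > 0 and all large N, some smooth model with Gaussian noise forces span Ω(N) on every scheme that passes information only from a block to its successor. The positive result rests on a lower bound for planar heat kernels that depends on the spectral gap alone.

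---

Briand and Grubmüller [1] infer free energy landscapes and non-injective emission functions with a parallel-in-time (PinT) filter. They prove that its span does not grow with the trajectory length. Their constant comes from the extreme values of the transition density [2, 3], which are not known in closed form. They also give a route through the spectral gap, which needs a bound on the diagonal of the heat kernel, and suggest that in practice it applies once the sampling interval exceeds the relaxation time.

A guarantee from the gap alone would be convenient, since their method computes the spectrum anyway. It would also suit non-parametric inference, where neither landscape nor emission is known in advance.

Existing stability theory does not supply one. An ergodic signal with nondegenerate observations has a stable filter, but this gives no rate [4]. Quantitative results use minorization and drift constants [5–8], or a Poincaré inequality for the filter itself [9, 10]. Recent short-context bounds concern average prediction loss rather than the filtered density [11]. On the negative side, Kaijser's finite chain mixes while its filter never forgets [12], but no fixed model of [1] can behave this way.

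Here we show that the answer depends on the latent dimension, and changes between two and three.

## 1 Results

### 1.1 Span as a function of relaxation time

We consider exact filtering of data generated by the model, at fixed accuracy. The table gives the worst-case span over all landscapes with relaxation time at most τ, and over all emissions and noise densities. Constants are absolute, and the upper bounds omit one block length.

| Latent dimension | Lower bound | Upper bound |
|---|---|---|
| 1 | cτ log N | e^{Cτ} log N |
| 2 | cτ log N, and c min(N, e^{cτ}) | e^{Cτ} log N |
| 3 or more | cN, for every τ > 0 | N |

The first two rows assume τ ≥ 1. The logarithmic lower bound needs N ≥ Ce^τ, the exponential one τ ≥ C and N ≥ Cτ, and the linear one N ≥ C(1+τ). Formal statements are Propositions P1 and P3 of the Supplementary Information.

### 1.2 The plane forces forgetting

A planar landscape can be an arbitrary maze, and the gap gives no pointwise control of its transition density. Nevertheless, for τ ≥ 1, the density relative to equilibrium is at least e^{−Cτ} between *all* pairs of points in a set holding 99.99% of the mass (Proposition P2).

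The reason is topological. Two independent planar trajectories of duration τ cross with probability bounded below, since otherwise the landscape would have a bottleneck incompatible with its gap. A trajectory confined to a set of small mass is rarely crossed. Crossings therefore occur at points from which the diffusion spreads out at every time scale, and these points yield a hub that most of the landscape can reach.

### 1.3 Slow examples

Our examples use Kaijser's mechanism. The emission usually cannot distinguish a state from its symmetric twin, and occasionally reveals which one is occupied. The filter remembers this answer for as long as an unnoticed exchange of twins is unlikely.

On a ring, that is a time e^{cτ}. In three dimensions, wells can be connected as an expander graph. Twins can then be arbitrarily far apart while relaxation stays fast.

## 2 Discussion

For the one-dimensional method of [1], and for a two-dimensional extension, the computed gap controls the span on well-specified data. No smoothness constant, barrier height or domain size enters. In three dimensions, the heat-kernel factor in the spectral route of [1] cannot be dropped, however sparse the sampling.

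Our examples depend on N. They are consistent with the constant span that [1] proves for each fixed model, and show that this constant is not a function of the gap in any dimension. The authors of [1] conjecture logarithmic span for general models. Within their Brownian class, the version that is uniform at fixed gap is true and sharp up to dimension two, and false beyond.

## 3 Methods

### 3.1 Model definition

Time is measured in observation intervals and energy in units of k_BT. The latent process solves

$$dX_t=-D\nabla G(X_t)\,dt+\sqrt{2D}\,dW_t$$

in a compact box of ℝ^d with reflecting boundary, where ∇G is Lipschitz. It starts from its equilibrium measure μ ∝ e^{−G}dx. Its semigroup P_t has a continuous, symmetric density κ_t with respect to μ.

Inner products and norms of functions are in L²(μ), and 𝓔(u) = D∫|∇u|²dμ. *Relaxation time at most τ* means that Var_μ(u) ≤ τ𝓔(u) for all u.

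Given X, the observations Y_n are independent, with jointly measurable densities p_obs(·|f(X_n)). For probability measures, ‖ρ−π‖ = sup_E |ρ(E)−π(E)|. The letters c and C denote positive absolute constants that may change between occurrences.

### 3.2 PinT filtering and local rules

Let π_{m,n} = Law(X_n | Y_{m+1},…,Y_n), so that the sequential filter is π_{0,n}. With block length L and trial density μ, iteration j of PinT produces π_{max(n−jL,0),n} at each block boundary n [1, Lemmas S-7 and S-8].

The *span* S_δ is the least jL, with j ≥ 1, such that all boundary errors are at most δ from iteration j on.

A *K-local rule* outputs at each boundary n a probability measure depending on the data only through Y_{n−K+1},…,Y_n. This covers K/L rounds of any scheme that passes information only from a block to its successor.

A model is *K-hard* if, for every L ≤ K, every K-local rule differs from π_{0,n} by at least 2/5 at some boundary, with probability at least 0.9. In that case P(S_δ > K) ≥ 0.9 for every L and every δ < 2/5.

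### 3.3 Results used without proof

**(T1) Separators [13].** Suppose n connected vertex sets of a planar graph have m intersecting pairs. Deleting at most C√m of them leaves an intersection graph whose components have at most 2n/3 members each.

**(T2) Forward–backward decomposition [14].** For continuous u ∈ H¹ and 0 ≤ t ≤ T,

$$u(X_t)-u(X_0)=\tfrac12M_t-\tfrac12(\hat M_T-\hat M_{T-t}).$$

Here M and M̂ are continuous martingales for the forward and reversed paths, each with quadratic variation accumulating at rate 2D|∇u|². Doob's inequality gives

$$\mathbb E\sup_{t\le T}u(X_t)^2\le C\big(\|u\|^2+T\mathcal E(u)\big).\tag{1}$$

Moreover, the largest number of disjoint intervals in [0,T] over which u(X) changes by at least 1 has mean at most 16T𝓔(u). Indeed, each such interval contains one of the successive displacements by 1/2 of M or of M̂.

**(T3) Maximal inequality [15].** ‖sup_{t>0}|P_t u|‖ ≤ C‖u‖.

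**(T4) Hoeffding's inequality [16].** Consider a stationary Markov chain whose transition operator has norm at most 1/e on centered L² functions. An average of m possibly time-dependent functions with values in [0,1] deviates from its mean by at least r with probability at most 2e^{−r²m/2}. This applies to equally spaced windows of (X,Y) separated by gaps of at least τ.

**(T5) Expanders.** There are 6-regular bipartite Ramanujan graphs of arbitrarily large girth [17]. Each has a 2-lift that is again Ramanujan [18], and so has Laplacian gap at least 6−2√5 > 1.

# Supplementary Information

## S1 Convergence in one and two dimensions

### S1.1 Statement of the results

Throughout this section, the model is that of Section 3.1, with d ≤ 2 and relaxation time at most τ, where τ ≥ 1.

**Proposition P1 (Span from the gap).** *For all k ≤ n,*

$$\mathbb E\|\pi_{0,n}-\pi_{n-k,n}\|\le C\exp(-k\,e^{-C\tau}).$$

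*For N ≥ 2, δ ≤ 1/2 and every L, with probability at least 1−1/N,*

$$S_\delta\le L+e^{C\tau}\log(N/\delta).$$

**Proposition P2 (Planar heat kernel bound).** *For each β ∈ (0,1) there is a set A with μ(A) ≥ 1−β such that*

$$\kappa_1(x,y)\ge e^{-C_\beta\tau}\qquad\text{for all }x,y\in A,$$

*where C_β depends only on β.*

### S1.2 Structure of the proof

- *Section S1.3: From crossings to spreading.* This is the only use of the dimension.
- *Section S1.4: From spreading to mixing.* We build a hub and prove P2.
- *Section S1.5: From mixing to forgetting.* The observations enter here. Since P2 gives no upper bound on κ₁, the Hilbert-metric argument of [1, 3] is unavailable.

### S1.3 From crossings to spreading

Let γ and γ′ be the traces of two independent stationary trajectories of duration τ.

**Lemma S-1 (Crossing).** *P(γ∩γ′ ≠ ∅) ≥ c.*

*Proof.* Cover the box by a fine grid, and thicken each trace to the union of the closed cells it meets. Two thickened traces intersect exactly when they share a grid vertex. Let p be the probability of this event. As the mesh tends to zero, p tends to the probability in the statement, so it suffices to bound p below.

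Sample n independent trajectories. The number of intersecting pairs is (p/2+o(1))n², so (T1) gives a separator of size at most (C√p+o(1))n. We may assume this is at most n/12, as otherwise p ≥ c.

Group the remaining components into a family 𝒜 of size between n/3 and 2n/3, and a family ℬ of size at least n/4. Let U be the union of the cells containing an endpoint of a trajectory in 𝒜. Trajectories in 𝒜 have both endpoints in U, and those in ℬ have none. Any trajectory with exactly one endpoint in U thus belongs to the separator.

There are finitely many possible sets U. Letting n → ∞, the law of large numbers gives one with 1/3 ≤ μ(U) ≤ 3/4 and

$$C\sqrt p\ \ge\ \mathbb P\big(1_U(X_0)\ne1_U(X_\tau)\big)\ \ge\ 2\mu(U)(1-\mu(U))(1-e^{-1})\ \ge\ \tfrac15 .$$

The middle inequality is the spectral gap. ∎

For a probability measure ρ with a density, define its *excess* above level M by

$$e(\rho,M)=\int(d\rho/d\mu-M)_+\,d\mu .$$

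It is convex in ρ and does not increase under P_t. Also, ρ is at most Mμ plus a measure of mass e(ρ,M). For j ≥ 0, set

$$t_j=4^{-j}\tau,\qquad \theta_j=2^{-j}/10,\qquad M_j=2^{8j}M_0 .$$

**Lemma S-2 (Spreading at all scales).** *For a large absolute constant M₀, the trace γ meets the closed set*

$$H=\{z:\ e(P_{t_j}(z,\cdot),M_j)\le\theta_j\text{ for all }j\ge0\}$$

*with probability at least c.*

The proof quantifies the classical fact that intersecting paths rule out nonconstant bounded harmonic functions; see [19].

*Proof.* Fix t ≤ τ, θ and M, and let Z be the closed set where e(P_t(z,·),M) ≥ θ. We claim that

$$\mathbb P(\gamma\cap\gamma'\cap Z\ne\emptyset)\le \frac{C(\tau/t)^2}{M\theta^3}.\tag{2}$$

*Step 1: traps are rarely visited.* For z ∈ Z let E = {κ_t(z,·) > M}. Then μ(E) ≤ 1/M and P_t1_E(z) ≥ θ. Put

$$\varphi_z=P_{t/2}\Big(\sup_{r>0}P_r1_E\Big).$$

This function dominates P_u1_E for all u ≥ t/2. By (T3) and the spectral theorem, ‖φ_z‖² ≤ C/M and 𝓔(φ_z) ≤ C/(Mt). By (1), γ′ meets the *trap* {φ_z ≥ θ/2} with probability at most Cτ/(tMθ²).

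*Step 2: few traps cover γ∩Z.* When X first visits Z, at a point z, start an attempt. With s the time since that visit, P_{t−s}1_E(X) is a continuous martingale in [0,1] starting at or above θ. End the attempt when it falls to θ/2, or successfully at s = t/2. Then wait for the next visit to Z and repeat.

During an attempt the path stays in the trap of z. By optional stopping, each attempt succeeds with conditional probability at least θ/2. At most 2τ/t+1 successful attempts start in [0,τ], so the expected number of attempts is at most Cτ/(tθ). Since γ′ is independent of γ, this proves (2).

*Step 3: summing over scales.* With (t,θ,M) = (t_j,θ_j,M_j), the bounds (2) sum to at most C/M₀. For large M₀ this is less than half the constant of Lemma S-1. With the remaining probability, γ and γ′ cross at a point of H. ∎

### S1.4 From spreading to mixing

The next lemma bounds the cost of making a transition faster. Analytic continuation in time is a standard device for heat kernels [20].

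**Lemma S-3 (Acceleration).** *Let F(t) = ⟨1_E, P_t1_{E′}⟩ for measurable sets E and E′. If 0 < s ≤ T and 0 < u ≤ T, then F(u) ≤ 2F(s)^{s/(5T)}.*

*Proof.* First let u ≤ s, and put V = E′∩{P_u1_E ≥ F(u)/2}. Then μ(V) ≥ F(u)/2. Since ⟨1_V,P_r1_V⟩ ≥ μ(V)² for every r ≥ 0,

$$F(s)=\langle P_u1_E,P_{s-u}1_{E'}\rangle\ge\tfrac12F(u)\,\langle1_V,P_{s-u}1_V\rangle\ge(F(u)/2)^3 .$$

Thus F ≤ η := 2F(s)^{1/3} on (0,s]. This proves the claim if u ≤ s or η ≥ 1.

Otherwise, note that F is analytic and bounded by 1 on Re z > 0. The map z ↦ √(z²−s²) sends this half-plane, slit along (0,s], onto the half-plane, and the slit onto the segment from −is to is. The harmonic measure of the slit from u is therefore (2/π)arcsin(s/u) ≥ 2s/(πT). The two-constants theorem gives F(u) ≤ η^{2s/(πT)}, and 2/(3π) > 1/5. ∎

*Proof of Proposition P2.* Let h = 1/20. Increasing τ by a factor below 4, we may assume that t_J = h for some integer J. Then M_J ≤ Cτ⁴.

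*Step 1: a hub.* Let b(x) be the probability of visiting H during [0,h] from x. By Lemma S-2 and stationarity, a := ∫b dμ ≥ c/τ. Let ν_x be the law of X_{2h} given X₀ = x and such a visit, so that b(x)ν_x ≤ P_{2h}(x,·).

We select x by dependent random choice [21]. Call a pair (y,y′) *weak* if κ_{4h}(y,y′) < a²/100. By reversibility,

$$\int b(x)^2\,(\nu_x\otimes\nu_x)(\text{weak})\,\mu(dx)\le\iint_{\text{weak}}\kappa_{4h}\,d\mu\,d\mu\le\frac{a^2}{100}\le\frac1{100}\int b^2d\mu .$$

Hence some ν = ν_x satisfies (ν⊗ν)(weak) ≤ 1/100.

For 0 ≤ j ≤ J put ρ_j = νP_{t_j−h}, so that ρ_J = ν. By the strong Markov property, ρ_j is a mixture of laws P_u(z,·) with z ∈ H and u ≥ t_j. Therefore

$$e(\rho_j,M_j)\le\theta_j .\tag{3}$$

Let the hub U consist of the points whose weak partners have ν-mass at most 0.1. Then ν(U) ≥ 0.9. For y,y′ ∈ U, the points that are weak partners of neither have ν-mass at least 0.8. By (3), they have μ-mass at least 1/(2M_J). The Chapman–Kolmogorov equation gives

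$$\kappa_{8h}(y,y')\ge\frac{(a^2/100)^2}{2M_J}\ge c\tau^{-8}\qquad(y,y'\in U).\tag{4}$$

*Step 2: a set of constant mass reaches the hub.* Put A_J = U. For j = J−1,…,0, define

$$s_j=2^{-j}h,\qquad \delta_j=\Big(\frac{\theta_{j+1}}{2M_{j+1}}\Big)^{5t_j/s_j},\qquad A_j=\{P_{s_j}1_{A_{j+1}}\ge\delta_j\}.$$

By construction ⟨1_{A_j^c},P_{s_j}1_{A_{j+1}}⟩ ≤ δ_j. Lemma S-3 with T = t_j gives

$$\langle1_{A_{j+1}},P_{t_j-t_{j+1}}1_{A_j^c}\rangle\le\theta_{j+1}/M_{j+1}.$$

Since ρ_j = ρ_{j+1}P_{t_j−t_{j+1}}, equation (3) yields

$$\rho_j(A_j^c)\le\rho_{j+1}(A_{j+1}^c)+2\theta_{j+1}.$$

Summing, ρ₀(A₀) ≥ 0.7, and so μ(A₀) ≥ 0.6/M₀ by (3). Because t_j/s_j = 20τ2^{−j}, the total cost is

$$\sum_j\log(1/\delta_j)\le C\tau\sum_j(j+1)2^{-j}\le C\tau .$$

*Step 3: most points reach that set.* Let s = 3/10−Σ_{j<J}s_j ≥ 1/5, and A = {P_s1_{A₀} ≥ η}. Suppose μ(A^c) > β. Choose T = C_βτ so large that the gap gives ⟨1_{A^c},P_T1_{A₀}⟩ ≥ 0.3β/M₀. Lemma S-3 bounds the same quantity by 2η^{s/(5T)}. This is a contradiction for η = e^{−C′_βτ} with C′_β large.

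For that η, we have μ(A) ≥ 1−β, and P_{3/10}(x,U) ≥ η∏δ_j for every x ∈ A. Write 1 = 3/10+8h+3/10. Symmetry and (4) give

$$\kappa_1(x,y)\ge c\tau^{-8}\Big(\eta\prod_j\delta_j\Big)^2\qquad(x,y\in A),$$

which is the claim. ∎

### S1.5 From mixing to forgetting

Let π_n = Law(X_n | X₀,Y_{1:n}) and π′_n = Law(X_n | Y_{1:n}), and set

$$\Delta(n)=\mathbb E\|\pi_n-\pi'_n\|.$$

This is also the mean distance between the conditional law of (X₀,X_n) given Y_{1:n} and the product of its marginals. The roles of X₀ and X_n can therefore be exchanged.

**Lemma S-4 (Forgetting at one scale).** *Suppose μ(A) ≥ 1−β with β = 10⁻⁴, and κ₁ ≥ ε on A×A. Then Δ(w) ≤ 1/200 for some integer w with τ ≤ w ≤ C(τ+ε⁻²).*

The proof combines Nummelin splitting [22] with the relative entropy method of [23].

*Proof.* Write ρ^A for ρ conditioned on A. With α = εμ(A), we have P₁(x,·) ≥ αμ^A for x ∈ A.

*Step 1: regeneration.* Call a time n *good* if X_n ∈ A, π_n(A) ≥ 1/2 and π′_n(A) ≥ 1/2. By Markov's inequality, this fails with probability at most 5β.

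At each good time, realize the transition by tossing a coin of success probability α. Draw the next state from μ^A on success, and from the residual kernel otherwise. Let σ be the time of the first state drawn from μ^A. Fewer than half of the first m times are good with probability at most 10β, so

$$\mathbb P(\sigma>m)\le10\beta+e^{-\alpha m/2}.$$

Condition on σ and the history before it. From time σ on, the process is the model started from μ^A. Let ρ_n be its filter. Since π_{σ−1}P₁ ≥ (α/2)μ^A, the relative entropy between the two predictions at time σ is at most log(2/α).

*Step 2: entropy loss.* By the chain rule, the update step does not increase KL(ρ‖π) in mean. The prediction step satisfies

$$\mathrm{KL}(\rho P_1\|\pi P_1)\le\mathrm{KL}(\rho\|\pi)-\alpha\rho(A)\,\mathrm{KL}(\rho^A\|\pi^A).$$

Indeed, P₁ factors through the kernel that erases a point of A with probability α and otherwise keeps the point. The right-hand side is exactly the relative entropy after this erasure.

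The expected losses therefore sum to at most log(2/α), and the same holds for π′. Now ρ_n(A) is the conditional probability that X_n ∈ A. Pinsker's inequality and the triangle inequality through ρ_n^A give

$$\sum_n\mathbb E\Big[1_{\{\sigma\le n,\,X_n\in A\}}\|\pi_n^A-\pi_n'^A\|^2\Big]\le\frac{2\log(2/\alpha)}{\alpha}.$$

*Step 3: choice of w.* Take the w ∈ [m,2m) with the smallest term in this sum. Since ‖π−π^A‖ = π(A^c),

$$\Delta(w)\le13\beta+e^{-\alpha m/2}+\sqrt{2\log(2/\alpha)/(\alpha m)}.$$

This is at most 1/200 for m = ⌈τ+Cε⁻²⌉. ∎

**Lemma S-5 (One scale suffices).** *If w ≥ τ and Δ(w) ≤ 1/200, then E‖π_{0,n}−π_{n−k,n}‖ ≤ Ce^{−ck/w} for all k ≤ n.*

Step 3 below is a form of the two-copy argument of [6, 7].

*Proof.* *Step 1: most windows are regular.* Consider the window [0,2w] with observations Y. Its endpoints can be generated from (X_w,Y) by drawing X₀ given (X_w,Y_{1:w}), and independently X_{2w} given (X_w,Y_{w+1:2w}).

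Dropping X_w from both conditionings changes the joint law by at most 2Δ(w). It also makes X_w independent of the endpoints given Y. Consequently,

$$\mathbb E\big\|\mathrm{Law}(X_w\mid X_0,X_{2w},Y)-\mathrm{Law}(X_w\mid Y)\big\|\le4\Delta(w).$$

Call an endpoint pair *regular* for Y if this distance is at most 1/4. The true pair is regular with probability at least 0.92.

*Step 2: regular pairs can be exchanged.* Let Q₁ and Q₂ be the likelihood-weighted transition densities of the two half-windows, and let Q be their composition. Given endpoints (x,y), the midpoint has density Q₁(x,z)Q₂(z,y)/Q(x,y).

For two regular pairs, these densities are at distance at most 1/2. The integral of the square root of their product is then at least 1/2. By Cauchy–Schwarz,

$$Q(x,y')Q(x',y)\ge\Big(\int\sqrt{Q_1(x,z)Q_2(z,y')Q_1(x',z)Q_2(z,y)}\,\mu(dz)\Big)^2\ge\tfrac14Q(x,y)Q(x',y').\tag{5}$$

*Step 3: two copies.* Draw X′ from the law of the path on [n−k,n] given Y_{n−k+1:n}, conditionally independently of everything else. Given Y_{1:n}, the paths X and X′ are independent, with terminal laws π_{0,n} and π_{n−k,n}.

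Take m = ⌊k/(2w)⌋ consecutive windows ending at n. The conditional density of the window endpoints of both paths is an initial weight times one factor Q(x,y)Q(x′,y′) per window. Split each factor into

$$\min\{Q(x,y)Q(x',y'),\ Q(x,y')Q(x',y)\}$$

and a nonnegative remainder. The minimum is symmetric in (y,y′), and all later factors preserve symmetry.

Expand the product according to the first window in which the minimum is chosen. Each such term contributes equally to the two terminal laws, so only the product of remainders contributes to their difference. By (5),

$$\|\pi_{0,n}-\pi_{n-k,n}\|\le\mathbb E\big[(3/4)^{R}\mid Y_{1:n}\big],$$

where R counts the windows that are regular for both paths.

On these windows, (X,Y) and (X′,Y) each have the law of the model. Apply (T4) to odd and even windows separately. Except with probability Ce^{−cm}, each path has at most m/4 irregular windows, so R ≥ m/2. ∎

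### S1.6 Proof of Proposition P1

Proposition P2 gives ε = e^{−Cτ} in Lemma S-4, hence w ≤ e^{Cτ}. Lemma S-5 gives the first claim. For the second, apply Markov's inequality and sum over the at most N² pairs (n,k) with k ≥ e^{Cτ}log(N/δ), enlarging C. ∎

## S2 Lower bounds

### S2.1 Statement of the result

**Proposition P3 (Hard models).** *There are absolute constants c and C such that each case below admits a K-hard model on a cube. The model has a smooth landscape, a smooth scalar emission, Gaussian noise, and relaxation time at most τ.*

1. *d = 2, τ ≥ C, N ≥ Cτ, and K = ⌊c min(N, e^{cτ})⌋.*
2. *d ∈ {1,2}, τ ≥ 1, N ≥ Ce^τ, and K = ⌊cτ log N⌋.*
3. *d ≥ 3, τ > 0, N ≥ C(1+τ), and K = ⌊cN⌋.*

### S2.2 Twin trajectories

Each landscape below is invariant under a linear isometric involution ι of the cube. Each has a sign function χ, with values ±1, such that χ∘ι = −χ almost everywhere. Let K ≥ τ be an integer.

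**Lemma S-6 (Twins).** *Let f₀ take finitely many integer values, and let χ̂ ∈ {−1,0,1} be a function of f₀(X₁),…,f₀(X_{3K}). Suppose that, for some p > 0 and a small absolute constant c₀:*

- *there is an ι-invariant event B of (X₁,…,X_{3K}), of probability at least p, on which χ̂ ≠ 0 and f₀(ιX_j) = f₀(X_j) for all j > 2K;*
- *P(χ̂ = −χ(X_{3K})) ≤ c₀p²;*
- *K ≤ c₀p²N.*

*Then some smooth emission with Gaussian noise makes the model K-hard.*

*Proof.* First use the emission f₀ with Gaussian noise. Fix L ≤ K and a K-local rule π̂. Take m = ⌈C/p²⌉ segments of length 3K ending at block boundaries, spaced by a multiple of L between 4K and 5K. They fit if c₀ is small.

For a segment ending at n, let F be the event that B occurs and π̂_n gives mass at most 1/2 to the true sign χ(X_n). Apply ι to the path while keeping the noise. This preserves the law. On B it also preserves π̂_n and reverses the sign. Hence P(F) ≥ p/2, and by (T4) some segment has F with probability at least 0.97.

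Choose the noise so small that rounding recovers all N values f₀(X_j), except with probability η. Then choose a smooth f so close to f₀ in L¹(μ) that the law of (X_j,Y_j)_{j≤N} changes by at most η. Neither choice depends on L or π̂.

In this smooth model, compute χ̂ from the rounded observations. It gives the wrong sign with probability at most q = c₀p²+2η. By Markov's inequality, the event that χ̂ ≠ 0 and π_{0,n}(χ = χ̂) < 0.9 has probability at most 10q.

For small c₀ and η, we have 11mq+2η ≤ 0.07. With probability at least 0.9, there is then a boundary where the filter gives the true sign mass at least 0.9, while the rule gives it at most 1/2. ∎

**Corollary S-7 (Trackable labels).** *Let ℓ be a finite-valued function that determines χ. Suppose that, except with probability c₀/100, each ℓ(X_{j+1}) with j < 3K equals a fixed function of ℓ(X_j) and the unordered pair {ℓ(X_{j+1}), ℓ(ιX_{j+1})}. If K ≤ c₀N/100, the conclusion of Lemma S-6 holds.*

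*Proof.* Let f₀ encode the label ℓ(x) on the marker set {|x| > r}. Elsewhere let it encode, with different values, only the unordered pair. By continuity, choose r so that K consecutive samples avoid the marker with probability exactly 1/2.

Let B be the event that the segment visits the marker, but not in its last K samples. By the gap, the first K and last K samples both avoid it with probability at most 1/4+1/(4e). Thus P(B) ≥ 1/10.

Define χ̂ by tracking the label from the last marker visit, with χ̂ = 0 if there is none. Lemma S-6 applies with p = 1/10. ∎

### S2.3 The ring: proof of clause 1

Take D = 1/2 on [−2R,2R]², with ιx = −x and G(x) = R²ψ(|x|/R). Here ψ is smooth, equals 1 outside (1/2,3/2), vanishes on [3/4,5/4], and is monotone on the two remaining intervals.

*Relaxation.* A radial bi-Lipschitz map, with absolute constants, sends the square to the disc of radius 2R and fixes {|x| ≤ 3R/2}. It preserves G, so it suffices to treat the disc.

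There the angle is uniform and independent of the radius. The radial weight re^{−G} is within a factor 4 of the unimodal weight min(r,R/2)e^{−G}. A unimodal weight on an interval of length 2R has Poincaré constant at most 4R², as follows by integrating u′ from the mode and applying Cauchy–Schwarz. Tensorization bounds the relaxation time by CR². We set R² = τ/C.

*Tracking.* We have μ(|x| ≤ R/2) ≤ e^{−R²}. Applied to the coordinates, whose martingales are Brownian motions, (T2) gives P(|X₁−X₀| ≥ R/2) ≤ Ce^{−cR²}. Except with probability CKe^{−cR²}, all successive samples therefore subtend an angle below 60° at the origin.

Let ℓ index six equal sectors, and let χ = 1 on three consecutive ones. The label then moves by at most one at each step, so it is determined by its previous value and its class modulo 3. Corollary S-7 applies with the stated K. ∎

### S2.4 Exponential tails: proof of clause 2

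On the line, take D = 1/2 and G(x) = 2 log cosh(gx), with g² = 8/τ. Let ιx = −x and χ = sign.

*Relaxation.* The variable z = (1+tanh gx)/2 is uniform under μ. Hardy's inequality on each half of [0,1] gives

$$\mathrm{Var}_\mu(u)\le16\int_0^1z^2(1-z)^2(\partial_zu)^2\,dz=\frac8{g^2}\,\mathcal E(u).$$

The same bound holds on [−R,R], by extending functions as constants. The law of a finite segment converges in total variation as R → ∞. We may therefore estimate probabilities on the line and then take R large.

*Tracking.* Let a = 3√(log N) and K = ⌊τ log N/240⌋. Set f₀ = 0 on |x| < a, f₀ = sign(x) on a ≤ |x| ≤ a+1, and f₀ = 2 elsewhere. Let B be the event that f₀(X₁) = ±1 and f₀(X_j) = 2 for 2 ≤ j ≤ 3K. Put χ̂ = f₀(X₁)1_B.

A Brownian motion started in [a,a+1] realizes B with probability at least c/K. It suffices that its first step exceed 1 and its subsequent partial sums be nonnegative. Since the drift is bounded by g, Girsanov's theorem and Cauchy–Schwarz give

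$$\mathbb P(B)\ge\tfrac g2e^{-2g(a+1)}\,(c/K)^2\,e^{-3g^2K}\ge2N^{-1/4}$$

for large N, uniformly in 1 ≤ τ ≤ log N.

A wrong sign requires a step of length at least 2a, which has probability at most 6KN⁻⁴. Lemma S-6 applies with p = N^{−1/4}. For d = 2, add an independent unobserved copy of the coordinate. ∎

### S2.5 The crossbar: proof of clause 3

That diffusions in three dimensions can imitate arbitrary networks is known from spectral geometry and homogenization [24, 25]. We use an explicit construction with an exact symmetry.

*Step 1: the graph.* By (T5), take a Ramanujan 2-lift of a 6-regular bipartite graph of girth Γ. A shortest path between the two lifts of a vertex projects to a closed non-backtracking walk. These *twins* are thus at distance at least Γ. Number the n vertices on each side so that i and n+1−i are twins. Constants C_n below may depend on this graph.

*Step 2: the landscape.* Let I_i be the closed interval of length 1/n centered at −1+(2i−1)/n. In [−1,1]³, represent the vertices of the two sides by the *bars*

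$$I_i\times[-1,1]\times[\tfrac12,1],\qquad[-1,1]\times I_j\times[-1,-\tfrac12],$$

each of volume 1/n. Represent each edge ij by the *pillar* I_i×I_j×[−1/2,1/2].

Let ω = 1 on the bars, ω = a on the pillars, and ω = a² elsewhere, with a small. This weight is invariant under ι(x₁,x₂,x₃) = (−x₁,−x₂,x₃), which exchanges twins. Set D = 4n/(aτ).

*Step 3: relaxation.* Let u_v be the mean of u on bar v, and ū the average of these means. The means of u over the two ends of a pillar differ by at most n(∫_pillar|∇u|²)^{1/2}. The trace inequality on the bars and the graph gap give

$$\sum_v(u_v-\bar u)^2\le\sum_{vv'\text{ edge}}(u_v-u_{v'})^2\le2n^2\int_{\text{pillars}}|\nabla u|^2+C_n\int_{\text{bars}}|\nabla u|^2 .$$

Now apply the unweighted Poincaré inequality on each bar, on the connected union Ω of bars and pillars, and on the cube. Multiplying these by 1, a and a² respectively, we obtain

$$\int(u-\bar u)^2\omega\le(2n/a+C_n)\int|\nabla u|^2\omega .$$

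For small a, the relaxation time is at most 3τ/4.

Finally, choose a smooth ι-invariant weight ω̃, with ω ≤ ω̃ ≤ 1, close to ω in L^{3/2}. Set G = −log ω̃. This replacement does not decrease the right-hand side above. By the Hölder and Sobolev inequalities, it increases the left-hand side by at most C_n a⁻²‖ω̃−ω‖_{3/2}∫|∇u|²ω. For a close enough approximation, the relaxation time is at most τ.

*Step 4: the path follows the graph.* Enlarge all bars and pillars by r = 1/(4n) in the maximum norm. The enlarged bars are disjoint, as are the enlarged pillars. Each enlarged pillar meets only the enlarged bars of its two endpoints.

For the weight ω, the function u = min(1, dist_∞(·,Ω)/r) has ‖u‖² ≤ C_n a² and 𝓔(u) ≤ C_n a/τ. The same orders hold for ω̃ close enough to ω. By (1), the path stays in the enlarged network throughout [0,3K] with probability tending to one as a → 0. Likewise, all 3K samples lie in bars with probability tending to one.

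*Step 5: it crosses few edges.* For each vertex v, fix a Lipschitz function φ_v equal to 1 on its enlarged bar and 0 on all other enlarged bars. Choose it with slope at most 2 on the six pillars at v, and zero on the other pillars. Since ∫ω ≥ 2,

$$\sum_v\mathcal E(\varphi_v)\le D\,(Ca/n+C_na^2)\le C/\tau$$

for small a, and again the bound persists for ω̃. Each passage from the enlarged bar v to another enlarged bar changes φ_v by 1. By (T2), the expected number of passages in [0,3K] is at most CK/τ, *independently of the graph*.

*Step 6: choice of parameters.* Given K and τ, first take Γ large, then a small, then ω̃ close to ω. Except with probability c₀/100, all samples lie in bars, and successive ones are at graph distance less than Γ/2.

Let ℓ(x) be the nearest bar, and give twins opposite signs χ. Of the two twins compatible with the next sample, the true one is the nearer in the graph to the current label. Corollary S-7 applies with K = ⌊cN⌋.

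For d > 3, add flat unobserved coordinates. Their relaxation time 4/(π²D) is below τ for small a. ∎

## S3 Limitations

**Well-specified data.** Proposition P1 concerns the exact filter on data drawn from the model. The bound of [1] covers any admissible record. We do not treat discretization or the stopping rule.

**Sharpness.** The exponential in τ and the logarithm in N are each necessary in two dimensions. We do not show that their product is necessary, nor claim that the dependence on τ is sharp in one dimension.

**Scope of the examples.** They are worst-case models, with steep emissions and small noise. They constrain local rules, and do not apply to prefix scans or other methods with global communication. They do not settle the logarithmic conjecture of [1] for a fixed general model.
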